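\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,microtype}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\BPD}{\mathrm{BPD}}
\newcommand{\GPD}{\mathrm{GPD}}
\newcommand{\CPD}{\mathrm{CPD}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\unsat}{\mathrm{unsat}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\Vn}{\bar V}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Cumulative Policy Density:\\ A Tractable Measure of Reinforcement Learning Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a hard environment, good policies are too rare to count by sampling. Which summaries of the policy space can be computed anyway? We answer this question for the summaries that aggregate the bad-policy density of Abel et al.\ over its thresholds. We prove that their cumulative density can be approximated to any \emph{relative} error in every finite Markov Decision Process, in time polynomial in its size and horizon. The same holds for the mean of any monotone score of a random policy's value that obeys a polynomial growth condition. Under a form of the Gap Exponential Time Hypothesis, it holds for no other score. The algorithm also approximates the expected optimal value of a random environment with independent states, a problem that contains two-terminal network reliability as a special case.
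\end{abstract}

\section{Introduction}

Two Markov Decision Processes (MDPs) of the same size can pose very different problems for reinforcement learning (RL). \citet{abel2021} proposed to tell them apart by counting. Their Bad-Policy Density (BPD) is the share of deterministic stationary policies whose start-state value is at most a threshold $\tau$. They showed that it is NP-hard to compute and easy to estimate additively. An additive estimate, however, says nothing about the environments that a hardness measure is meant for: it cannot separate one useful policy in $10^{20}$ from one in $10^{40}$. Their multiplicative estimate assumes a sampler that they did not construct. They also observed that $\tau$ is arbitrary, suggested integrating it out, and left the computation of the resulting \emph{cumulative} density open.

In this paper, we give a polynomial-time relative approximation of the cumulative density, with no assumption on the transition dynamics. We then determine all monotone summaries of the density for which this is possible. Such a summary is the mean of a score $\varphi$ applied to the value of a random policy. It is tractable if polynomial changes in value cause only polynomial changes in score, and otherwise it is intractable under an exponential-time hypothesis (Theorem~\ref{thm:dichotomy}).

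The algorithm solves a more general problem (Theorem~\ref{thm:main}). Let every state of an MDP be drawn independently from its own distribution. We approximate the expected score of the optimal value, however small it is, and we sample from the distribution reweighted by that score. Special cases include stochastic policies, Bayesian values under Dirichlet priors, and the posterior over policies used in planning by inference.

\paragraph{Previous Approximation Results.}
The closest result is the recent approximation scheme of \citet{feng2026} for two-terminal reliability, the probability that one vertex reaches another when arcs fail independently. The acyclic case was known earlier \citep{arenas2021,feng2024}, and \citet{chen2026} give another algorithm through common bases of matroids. In our terms, reliability is the probability that the optimal value of a particular random MDP is positive. That event is certified by one simple path, which reads each random choice once. The value of a stochastic MDP has no such certificate. It is a sum over trajectories that revisit states, and each trajectory may carry an exponentially small share of it. Our main technical contribution is a pair of inequalities that take the place of the simple path (Lemmas~\ref{lem:split} and~\ref{lem:splice}).

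Several ingredients are borrowed. Learning the weights of a Markov chain by annealing is due to \citet{jerrum2004}, and the first version of \citet{feng2026} brought this design to reliability; our algorithm follows it. Their current version uses a greedy order and a last-exit decomposition, both of which have counterparts in our analysis. We bound mixing by the flow method \citep{sinclair1992}. Exchanging two independent samples on an adaptively revealed set is a standard device for decision trees \citep{odonnell2005}.

The value of a random MDP has also been studied directly. There are series approximations \citep{mannor2007}, upper bounds on the expected optimal value \citep{odonoghue2021}, and exact recursions for the variance of a fixed policy's value when the MDP is acyclic \citep{luis2023}. For a fixed policy, the mean is an annealed hitting probability of a random walk in a random environment \citep{zeitouni2004}. \citet{hoffman2007} search for policies by running a Markov chain whose target is proportional to prior times value. To our knowledge, no polynomial-time relative approximation or sampler was known for these problems in general MDPs.

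\section{Cumulative Policy Density}

Let $M=\langle \mc S,\mc A,R,T,\gamma\rangle$ be a finite MDP with rational data, rewards in $[0,1]$, discount $\gamma<1$, and start state $s_0$. Write $|M|$ for its bit length and $H=\lceil 1/(1-\gamma)\rceil$ for its horizon. We normalize values as $\Vn^\pi=(1-\gamma)V^\pi(s_0)\in[0,1]$. For a uniformly random map $\pi:\mc S\to\mc A$, the bad- and good-policy densities are
\[
\BPD_\tau(M)=\Pr\nolimits_\pi[\Vn^\pi\le\tau],\qquad \GPD_\tau(M)=\Pr\nolimits_\pi[\Vn^\pi>\tau].
\]

\begin{definition}
A \textbf{score} is a non-decreasing function $\varphi:[0,1]\to[0,\infty)$. The \textbf{Cumulative Policy Density} (CPD) of $M$ under $\varphi$ is
\begin{equation}
\CPD_\varphi(M):=\E_\pi\big[\varphi(\Vn^\pi)\big].
\end{equation}
\end{definition}

For smooth $\varphi$, this equals $\varphi(0)+\int_0^1\varphi'(\tau)\GPD_\tau(M)\,d\tau$, so a score is a weighting of the thresholds. Non-increasing functions, which weight the BPD, are covered by replacing $R$ with $1-R$. The next proposition collects the basic facts, with $\id(u)=u$.

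\begin{proposition}\label{prop:basic}
The CPD has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\CPD_{\id}(M)=\int_0^1\GPD_\tau(M)\,d\tau$.
\item Changing only the rewards, one can construct $M'$ and $M''$ in polynomial time with
\[
\int_0^1\BPD_\tau(M)\,d\tau=\CPD_{\id}(M'),\qquad
\int_0^{\Vn^*}\BPD_\tau(M)\,d\tau=\frac{\CPD_{\id}(M'')}{1-\gamma}.
\]
\item Suppose the reward is $1$ in an absorbing goal and $0$ elsewhere, and episodes are cut off with probability $1-\gamma$ before each step. A random policy that is given $k$ episodes finds the goal with probability $\CPD_\varphi(M)$, where $\varphi(u)=1-(1-u)^k$.
\item Computing $\CPD_{\id}$ exactly is \#P-hard, even for deterministic MDPs with $H\le|\mc S|$.
\end{enumerate}
\end{proposition}

Part (ii) covers the cumulative BPD of \citet{abel2021}, whether the integral stops at the largest conceivable value or at the optimal one. Part (iii) relates the CPD to the cost of exploring by policy sampling. Part (iv) explains why we approximate. The property that decides tractability is the following.

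\begin{definition}
A score $\varphi$ is \textbf{tame} if there is a constant $c$ such that
\begin{equation}
\varphi(\theta)\le N^c\,\varphi(\theta/N)\qquad\text{for all integers }N\ge2\text{ and all }\theta\in[2^{-N},1].
\end{equation}
\end{definition}

All concave scores are tame, including the one in (iii) and $\indic\{u>0\}$. So are the powers $u^p$ and the soft thresholds $\min\{1,u/\tau\}^p$, with $c=p$ regardless of $\tau$. A hard threshold $\indic\{u>\tau\}$ with $0<\tau<1$ is not tame, and neither is $\exp(-\ln^2(1/u))$.

\paragraph{Weaknesses.}
The CPD is an average, so it does not reveal whether a given value is attainable. It also inherits the BPD's indifference to how a particular learner uses rewards. Our guarantees have three further limits. First, the running time is a polynomial of high degree, and we make no claim of practicality. Second, it is polynomial in $H$ rather than $\log H$, which Proposition~\ref{prop:limits} shows to be necessary. Third, states must be randomized independently. If several states are forced to share an action, it is already NP-hard to decide whether any policy reaches a goal \citep{littman1994}.

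\section{Analysis: Computing the CPD}

We prove three things: 1) tame scores can be approximated in every MDP; 2) no other scores can, under a complexity hypothesis; 3) a single threshold is tractable unless the density curve has a cliff below it. The proofs are in the appendix.

Throughout, a \emph{fully polynomial randomized approximation scheme} (FPRAS) takes $\eps,\delta\in(0,1)$ and returns a value within a factor $1\pm\eps$ of its target with probability at least $1-\delta$. Its running time is polynomial in the input length, $H$, $1/\eps$, and $\log(1/\delta)$. A \emph{polynomial-time score} maps rationals to rationals in polynomial time.

\subsection{Approximating the CPD in Every MDP}

It is convenient to treat a random policy and a random environment as one kind of object.

\begin{definition}\label{def:random}
A \textbf{random MDP} has a set $\mc S$ of $n$ states and a goal $g\notin\mc S$. A \emph{row} is a rational subprobability vector on $\mc S\cup\{g\}$, and a \emph{menu} is a non-empty list of rows. Each state $s$ has an explicit list $\Omega_s$ of menus, with positive rational probabilities $\mu_s$. An environment $x=(x_s)_{s\in\mc S}$ is drawn from $\mu=\prod_s\mu_s$.

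In state $s$, an agent who knows $x$ picks a row of $x_s$ and moves according to it. The episode succeeds on reaching $g$, and it fails with the row's missing probability. We write $V^x(s)$ for the largest probability of success from $s$, with $V^x(g)=1$. The \emph{horizon} $H$ is a given integer that bounds the expected episode length for all environments, start states, and policies.
\end{definition}

To encode $M$, give $s$ one menu per action $a$. Its only row moves to $g$ with probability $(1-\gamma)R(s,a)$ and to $s'$ with probability $\gamma T(s'\mid s,a)$. Then $x$ is a policy $\pi$, and $V^x(s_0)=\Vn^\pi$.

Let $p_{\min}$ be the smallest positive entry of any row, and let $\beta=2^{-b}$ be the largest power of two that is at most $p_{\min}^n$. A nonzero value is at least the probability of some simple path to $g$, so it is at least $\beta$. Put $\Lambda=2n^3H$.

\begin{theorem}\label{thm:main}
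Suppose we are given a random MDP, a state $s_0$, a subroutine for a rational-valued score $\varphi$, and an integer $B\ge1$ such that
\begin{equation}\label{eq:growth}
\varphi(\min\{\Lambda u,1\})\le B\,\varphi(u)\qquad\text{for all }u\in[\beta,1].
\end{equation}
There is an algorithm that estimates $Z=\E_{x\sim\mu}[\varphi(V^x(s_0))]$ within a factor $1\pm\eps$ with probability at least $1-\delta$. If $Z>0$, it also samples from $\mu(x)\varphi(V^x(s_0))/Z$ within total variation distance $\delta$. Its running time is polynomial in the input length, $H$, $B$, $1/\eps$, $\log(1/\delta)$, and the time to evaluate $\varphi$ on arguments of polynomial length.

In particular, for every tame polynomial-time score, $Z$ and $\CPD_\varphi$ have an FPRAS.
\end{theorem}

The algorithm runs a Metropolis chain that changes one state at a time. Its target is a balanced mixture of reweighted priors, one for each start state and each scale of value. To prove that it mixes, we turn a sample from the mixture into a fresh sample from $\mu$ by redrawing the states one by one. We always redraw next the state through which the agent can most easily leave the region already redrawn. The original start state may lose all of its value along the way. We show that some other start state, at some other scale, always accounts for the intermediate environment up to a polynomial factor.

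\begin{proposition}\label{prop:apps}
Fix a rational $p>0$. There is an FPRAS for the $p$-th moment of each of the following.
\begin{enumerate}[label=(\roman*)]
\item The value $\Vn^\pi$ and the regret $\Vn^*-\Vn^\pi$, when the actions $\pi(s)$ are independent with given rational distributions.
\item The same quantities for a stochastic policy whose distributions $\pi(\cdot\mid s)$ are independent and Dirichlet, for instance uniform on the simplex.
\item The optimal value, or the value of a given policy, when the distributions $T(\cdot\mid s,a)$ are independent and Dirichlet.
\end{enumerate}
Here Dirichlet parameters are positive integers written in unary.
\end{proposition}

Theorem~\ref{thm:main} also contains two-terminal reliability, with a worse running time than that of \citet{feng2026}. Make the target vertex the goal, and let every other vertex choose an outgoing arc or give up. Each arc is a state with two menus: if open, it forwards the agent with probability $1/2$, and if closed, it ends the episode. Then $H=4$, and $Z$ is the reliability for $\varphi(u)=\indic\{u>0\}$.

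\subsection{Tameness is Necessary}

For a 3-CNF formula $\Phi$ with $m$ clauses, let $\unsat(\Phi)$ be the least number of clauses that an assignment violates. We use the Gap Exponential Time Hypothesis \citep{dinur2016,manurangsi2017} in the following randomized, almost-everywhere form.

\begin{quote}
\textbf{Gap-ETH.} There are $\eta_0,\delta_0>0$ such that every randomized algorithm with running time $O(2^{\delta_0m})$ distinguishes $\unsat(\Phi)=0$ from $\unsat(\Phi)\ge\eta_0m$, with bounded error, for only finitely many $m$.
\end{quote}

This is stronger than the usual form, which excludes only algorithms that work for all $m$. We need it because a score may fail to be tame at only a sparse set of scales.

\begin{theorem}\label{thm:dichotomy}
Assume Gap-ETH, and let $\varphi$ be a polynomial-time score. Then $\CPD_\varphi$ has an FPRAS if and only if $\varphi$ is tame. If $\varphi$ is not tame, even a factor-two approximation is impossible in randomized time $\poly(|M|,H)$.
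\end{theorem}

For the $p$-th moment, Theorem~\ref{thm:main} takes time $(2|\mc S|H)^{O(p)}\poly(|M|)$ at constant accuracy. The construction behind Theorem~\ref{thm:dichotomy} shows that the exponent must grow linearly in $p$. It also gives NP-hardness in three natural cases.

\begin{proposition}\label{prop:limits}
The following hold for approximation within a factor of two.
\begin{enumerate}[label=(\roman*)]
\item Under Gap-ETH, there is $\alpha>0$ such that, for every integer $p\ge1$, the moment $\E_\pi[(\Vn^\pi)^p]$ cannot be approximated in randomized time $H^{\alpha p}\poly(|M|)$.
\item When $H$ may be exponential in $|M|$, approximating $\CPD_{\id}$ is NP-hard.
\item When $H\le\poly(|M|)$, it is NP-hard to approximate $\E_\pi[1/\Vn^\pi]$ in MDPs with positive rewards, and to approximate $\GPD_\tau$ for any fixed $\tau\in(0,1)$.
\end{enumerate}
\end{proposition}

Integrating over $\tau$ was proposed as a way to remove a parameter. These results show that it also turns an intractable measure into a tractable one.

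\subsection{Returning to a Single Threshold}

A hard threshold is difficult only when the good policies are vastly outnumbered by policies of somewhat lower value. In all other cases we can count and sample the good policies, however rare they are.

\begin{proposition}\label{prop:threshold}
Suppose we are given $M$, a rational $\tau\in(0,1)$, and integers $\kappa\ge1$ and $p\ge0$ with
\[
\GPD_{\tau/2^j}(M)\le\kappa\,2^{pj}\,\GPD_\tau(M)\qquad\text{for all integers }j\ge1.
\]
Then $\GPD_\tau(M)$ can be estimated within a factor $1\pm\eps$ with probability at least $1-\delta$. If it is positive, a uniform good policy can be sampled within total variation distance $\delta$. The time is polynomial in the input length, $\kappa$, $(2|\mc S|H)^{p+1}$, $1/\eps$, and $\log(1/\delta)$.
\end{proposition}

\section{Discussion}

We close with an example that can be solved by hand, and with some open questions.

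\paragraph{A Small Example.}
Take a chain of $N$ states followed by an absorbing goal with reward $1$, and let $\gamma=0.95$. One action advances with probability $0.2$ and otherwise stays put. The other falls into a trap. Only one choice of actions along the chain has positive value, so
\[
\CPD_{\id}(M)=2^{-N}(19/24)^N=(19/48)^N.
\]
For $N=50$, this is about $7.5\cdot10^{-21}$. Averaging a billion random policies returns zero with probability above $0.999$. It is tempting to evaluate the uniform stochastic policy instead, since that takes one linear solve. Its value is $(19/124)^N\approx1.8\cdot10^{-41}$, which is off by twenty orders of magnitude. The reason is that a random deterministic policy repeats its choice when it returns to a state. Here the repeats come from self-loops and are easy to account for. Theorem~\ref{thm:main} accounts for them in any graph.

\paragraph{Future Work.}
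The first question is speed. \citet{feng2026} replaced their Markov chain by a much faster method that restarts saved searches, and a similar method may exist here. The second is whether Theorem~\ref{thm:dichotomy} follows from a weaker hypothesis. The third concerns priors. Proposition~\ref{prop:apps} evaluates any given product prior over deterministic policies, but it leaves open how well one can \emph{choose} a prior from a limited budget of advice.

\begin{thebibliography}{20}

\bibitem[Abel et~al.(2021)]{abel2021}
Abel, D., Allen, C., Arumugam, D., Hershkowitz, D.~E., Littman, M.~L., and Wong, L.~L.~S.
Bad-policy density: A measure of reinforcement learning hardness. arXiv:2110.03424, 2021.

\bibitem[Arenas et~al.(2021)]{arenas2021}
Arenas, M., Croquevielle, L.~A., Jayaram, R., and Riveros, C.
\#NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes. \emph{Journal of the ACM}, 68(6), 2021.

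\bibitem[Chen et~al.(2010)]{chen2010}
Chen, W., Yuan, Y., and Zhang, L.
Scalable influence maximization in social networks under the linear threshold model. In \emph{International Conference on Data Mining}, 2010.

\bibitem[Chen \& Liu(2026)]{chen2026}
Chen, X. and Liu, K.
An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.

\bibitem[Dinur(2016)]{dinur2016}
Dinur, I.
Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

\bibitem[Feng \& Guo(2024)]{feng2024}
Feng, W. and Guo, H.
An FPRAS for two terminal reliability in directed acyclic graphs. In \emph{International Colloquium on Automata, Languages, and Programming}, 2024.

\bibitem[Feng et~al.(2026)]{feng2026}
Feng, W., Fu, Y., and Guo, H.
Approximating two-terminal network reliability. arXiv:2608.02523, 2026.

\bibitem[Hoffman et~al.(2007)]{hoffman2007}
Hoffman, M., Doucet, A., de~Freitas, N., and Jasra, A.
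Bayesian policy learning with trans-dimensional MCMC. In \emph{Advances in Neural Information Processing Systems}, 2007.

\bibitem[Jerrum et~al.(2004)]{jerrum2004}
Jerrum, M., Sinclair, A., and Vigoda, E.
A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{Journal of the ACM}, 51(4), 2004.

\bibitem[Levin \& Peres(2017)]{levin2017}
Levin, D.~A. and Peres, Y.
\emph{Markov Chains and Mixing Times}. American Mathematical Society, second edition, 2017.

\bibitem[Littman(1994)]{littman1994}
Littman, M.~L.
Memoryless policies: Theoretical limitations and practical results. In \emph{International Conference on Simulation of Adaptive Behavior}, 1994.

\bibitem[Luis et~al.(2023)]{luis2023}
Luis, C.~E., Bottero, A.~G., Vinogradska, J., Berkenkamp, F., and Peters, J.
Model-based uncertainty in value functions. In \emph{International Conference on Artificial Intelligence and Statistics}, 2023.

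\bibitem[Mannor et~al.(2007)]{mannor2007}
Mannor, S., Simester, D., Sun, P., and Tsitsiklis, J.~N.
Bias and variance approximation in value function estimates. \emph{Management Science}, 53(2), 2007.

\bibitem[Manurangsi \& Raghavendra(2017)]{manurangsi2017}
Manurangsi, P. and Raghavendra, P.
A birthday repetition theorem and complexity of approximating dense CSPs. In \emph{International Colloquium on Automata, Languages, and Programming}, 2017.

\bibitem[O'Donnell et~al.(2005)]{odonnell2005}
O'Donnell, R., Saks, M., Schramm, O., and Servedio, R.~A.
Every decision tree has an influential variable. In \emph{Symposium on Foundations of Computer Science}, 2005.

\bibitem[O'Donoghue(2021)]{odonoghue2021}
O'Donoghue, B.
Variational Bayesian reinforcement learning with regret bounds. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Puterman(1994)]{puterman1994}
Puterman, M.~L.
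\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem[Sinclair(1992)]{sinclair1992}
Sinclair, A.
Improved bounds for mixing rates of Markov chains and multicommodity flow. \emph{Combinatorics, Probability and Computing}, 1(4), 1992.

\bibitem[Valiant(1979)]{valiant1979}
Valiant, L.~G.
The complexity of enumeration and reliability problems. \emph{SIAM Journal on Computing}, 8(3), 1979.

\bibitem[Zeitouni(2004)]{zeitouni2004}
Zeitouni, O.
Random walks in random environment. In \emph{Lectures on Probability Theory and Statistics}, Lecture Notes in Mathematics 1837. Springer, 2004.

\end{thebibliography}

\appendix

\section{Proofs}

We use two standard facts. First, in a finite MDP whose episodes have bounded expected length, one deterministic stationary policy is optimal from all states, and the optimal values can be computed exactly by linear programming \citep{puterman1994}. Second, let $P$ be a lazy Markov chain that is reversible with respect to a positive distribution $\nu$. Suppose that every function $\chi$ satisfies
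\begin{equation}\label{eq:poincare}
\mathrm{Var}_\nu(\chi)\le t_*\cdot\tfrac12\sum_{z,z'}\nu(z)P(z,z')\big(\chi(z)-\chi(z'))^2 .
\end{equation}
Then from any start, the chain is within total variation distance $\xi$ of $\nu$ after $\lceil t_*\ln(1/(\xi\min_z\nu(z)))\rceil$ steps \citep[Chapters 12 and 13]{levin2017}.

\subsection*{Proof of Proposition~\ref{prop:basic}}

Part (i) is the tail formula for an expectation.

For (ii), the two integrals are $\E_\pi[1-\Vn^\pi]$ and $\E_\pi[\Vn^*-\Vn^\pi]$. For the first, take $R'=1-R$. For the second, take $R''(s,a)=(1-\gamma)(V^*(s)-Q^*(s,a))\in[0,1]$. The function $V^*-V^\pi$ solves the Bellman equation of $\pi$ for the rewards $V^*-Q^*$. Hence the normalized value of $\pi$ in $M''$ is $(1-\gamma)(\Vn^*-\Vn^\pi)$. This identity also holds for stochastic $\pi$.

For (iii), let $t$ be the time at which $\pi$ reaches the goal. Then $\Vn^\pi=\E[\gamma^t]$, which is the probability that one episode gets there.

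For (iv), we adapt the reduction of \citet{chen2010}. Take a directed graph on $n$ vertices with a source and a target. Action $j$ at vertex $i$ moves to $j$ if that arc exists, and to a zero-reward trap otherwise. The target is absorbing and is the only state with reward $1$. If there are $a_k$ simple source--target paths with $k$ arcs, then $\CPD_{\id}=\sum_{k<n}a_k(\gamma/n)^k$. Its values at $\gamma=1-1/H$ for $H=2,\dots,n+1$ determine every $a_k$. Counting simple paths is \#P-hard \citep{valiant1979}. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

The last sentence of the theorem follows from the rest. Indeed, let $\varphi$ be tame and $u\in[\beta,1]$. Put $N=\max\{\Lambda,b\}$ and $\theta=\min\{\Lambda u,1\}$. Then $\theta\ge2^{-N}$ and $\theta/N\le u$, so \eqref{eq:growth} holds with $B=\lceil N^c\rceil$.

The proof has five steps. Write $\mc S^+=\mc S\cup\{g\}$. Policies may depend on the history unless we say otherwise.

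\paragraph{Step 1: An order in which to redraw the states.}
Fix a start state $s\in\mc S$ and an environment $x$. We define sets $\emptyset=U_0\subset U_1\subset\dots\subset U_n=\mc S$. They are used only in the analysis.

Given $U_i$ and $v\in\mc S^+\setminus U_i$, let $e_i(v)$ be the largest probability, over policies in $x$ started at $s$, that $v$ is the first point of $\mc S^+\setminus U_i$ to be visited. Time zero counts as a visit. For $i<n$, let $r_{i+1}$ maximize $e_i$ over $\mc S\setminus U_i$, with ties broken by a fixed order, and put
\[
d_i=e_i(r_{i+1}),\qquad U_{i+1}=U_i\cup\{r_{i+1}\}.
\]
In particular, $r_1=s$ and $d_0=1$. An episode that visits $\mc S\setminus U_j$ first leaves $U_j$ at one of at most $n$ states. Hence, for $j<n$ and every policy in $x$ started at $s$,
\begin{equation}\label{eq:escape}
\Pr[\text{the episode visits }\mc S\setminus U_j]\le n\,d_j .
\end{equation}

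Given a second environment $y$, define two hybrids:
\[
h_i=\begin{cases}x&\text{on }U_i,\\ y&\text{elsewhere,}\end{cases}
\qquad\qquad
z_i=\begin{cases}y&\text{on }U_i,\\ x&\text{elsewhere.}\end{cases}
\]
Thus $z_0=x$ and $z_n=y$, and consecutive $z_i$ differ in at most one state.

Given the set $U_j$, the function $e_j$ depends only on the menus inside it. By induction on $j\le i$, every environment that agrees with $x$ on $U_i$ produces the same $U_0,\dots,U_i$ and $e_0,\dots,e_i$. This applies to $h_i$. Therefore, for each $i$,
\begin{equation}\label{eq:swap}
(x,y)\mapsto(h_i,z_i)\ \text{ is an involution, and }\ \mu(h_i)\mu(z_i)=\mu(x)\mu(y).
\end{equation}

\paragraph{Step 2: Splitting and splicing values.}
For $U\subseteq\mc S$ and $v\in\mc S^+\setminus U$, let $W^x_U(v)$ be the largest probability of reaching $g$ from $v$ without visiting $U$. It depends only on the menus outside $U$, and it is at most $V^x(v)$.

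The first lemma bounds the value by a product of two factors. One is determined inside $U_i$, and the other survives when $U_i$ is redrawn.

\begin{lemma}\label{lem:split}
For all $x,y$ and $0\le i\le n$,
\[
V^x(s)\le n^3H\max_{v\in\mc S^+\setminus U_i}e_i(v)\,V^{z_i}(v).
\]
\end{lemma}

\begin{proof}
For $i=0$, take $v=s$. Let $i\ge1$, so that $s\in U_i$. Fix an optimal deterministic stationary policy for $x$. Let $P$ be its transition matrix, and let $G(r)$ be its expected number of visits to $r$ from $s$. Decomposing a successful episode at its last visit to $U_i$ gives
\[
V^x(s)\le\sum_{j<i}\ \sum_{v\in\mc S^+\setminus U_i}G(r_{j+1})\,P(r_{j+1},v)\,W^x_{U_i}(v).
\]
We bound the factors in turn.

By \eqref{eq:escape}, the state $r_{j+1}$ is visited with probability at most $nd_j$. From then on it is visited at most $H$ times in expectation. So $G(r_{j+1})\le nHd_j$.

One way to leave $U_i$ at $v$ is to leave $U_j$ at $r_{j+1}$, which can be done with probability $d_j$, and then use the row $P(r_{j+1},\cdot)$. So $d_jP(r_{j+1},v)\le e_i(v)$.

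Finally, $W^x_{U_i}(v)=W^{z_i}_{U_i}(v)\le V^{z_i}(v)$. Each term is therefore at most $nH\,e_i(v)V^{z_i}(v)$, and there are $i(n+1-i)\le n^2$ terms.
\end{proof}

The second lemma goes the other way. A route to $v$ in $x$ and a route from $v$ in $y$ may need different menus at the same states. Even so, one of the hybrids does nearly as well as their concatenation.

\begin{lemma}\label{lem:splice}
For all $x,y$, all $0\le i\le n$, and all $v\in\mc S^+\setminus U_i$,
\[
e_i(v)\,V^y(v)\le n^2\max_{j\le i}V^{h_j}(s).
\]
\end{lemma}

\begin{proof}
In $h_j$, the agent can act as in $x$ until it leaves $U_j$, and then act as in $y$ for as long as it stays outside $U_j$. Hence
\begin{equation}\label{eq:concat}
V^{h_j}(s)\ge e_j(v')\,W^y_{U_j}(v')\qquad\text{for all }v'\in\mc S^+\setminus U_j .
\end{equation}
This proves the lemma for $v=g$. Suppose $v\in\mc S$, so that $i<n$.

Consider a successful episode from $v$ in $y$. Either it avoids $U_i$, or there is a least $j<i$ for which it visits $r_{j+1}$. In the second case it avoids $U_j$, so after its first visit to $r_{j+1}$ it reaches $g$ without visiting $U_j$. That has probability at most $W^y_{U_j}(r_{j+1})$. Therefore
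\[
V^y(v)\le W^y_{U_i}(v)+\sum_{j<i}W^y_{U_j}(r_{j+1}).
\]
For $j<i$ we have $v\in\mc S\setminus U_j$, so \eqref{eq:escape} gives $e_i(v)\le nd_j=n\,e_j(r_{j+1})$. Multiplying the display by $e_i(v)$ and applying \eqref{eq:concat} to each term,
\[
e_i(v)V^y(v)\le V^{h_i}(s)+n\sum_{j<i}V^{h_j}(s).
\]
The lemma follows from $1+ni\le n^2$.
\end{proof}

\paragraph{Step 3: The intermediate environments are not too likely.}
Let $L\ge0$ be an integer and $C\ge1$. Let $\psi:[0,\infty)\to(0,1]$ be non-decreasing, with
\begin{equation}\label{eq:psi}
\psi(1)=1,\qquad \psi(\Lambda u)\le C\psi(u)\ \text{ for all }u\ge0,\qquad \psi\text{ constant on }[0,2^{-L}].
\end{equation}
Step 5 builds such functions from $\varphi$. For each \emph{label} $\ell=(v,k)$ in $\mc L=\mc S^+\times\{0,\dots,L\}$, define
\[
f_\ell(x)=\psi\big(2^{-k}V^x(v)\big),\qquad q_\ell=\E_\mu[f_\ell],\qquad \mu_\ell(x)=\frac{\mu(x)f_\ell(x)}{q_\ell}.
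\]

\begin{lemma}\label{lem:transport}
Let $x\sim\mu_\ell$ and $y\sim\mu$ be independent. There is a sequence $x=z_0,\dots,z_n=y$, determined by $(\ell,x,y)$ and changing at most one state per step, such that for all $i$ and $z$,
\[
\Pr[z_i=z]\le K\sum_{\ell'\in\mc L}\mu_{\ell'}(z),\qquad\text{where }K=(n+1)C^2.
\]
\end{lemma}

\begin{proof}
If $\ell=(g,k)$, then $f_\ell$ is constant and $\mu_\ell=\mu$. Replace the states in a fixed order. Every $z_i$ then has law $\mu_\ell$, and the bound holds.

Otherwise $\ell=(s,k)$ with $s\in\mc S$, and we use the sequence of Step 1. Fix $i$. For $v\in\mc S^+\setminus U_i$, let $k_v$ be the largest integer in $\{0,\dots,L\}$ with $2^{-k}e_i(v)\le2^{-k_v}$. Then
\begin{equation}\label{eq:round}
\psi\big(2^{-k}e_i(v)\,u\big)\le\psi\big(2^{-k_v}u\big)\le\psi\big(2\cdot2^{-k}e_i(v)\,u\big)\qquad\text{for all }u\in[0,1].
\end{equation}
The second inequality follows from the maximality of $k_v$ if $k_v<L$. If $k_v=L$, it holds because the middle term equals $\psi(0)$.

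Let $I(x)=\{(v,k_v):v\in\mc S^+\setminus U_i\}$. This set of labels is determined by $U_i$ and $e_i$, so $I(x)=I(h_i)$. Put $p_{\ell'}=\Pr_{x\sim\mu}[\ell'\in I(x)]$.

Lemma~\ref{lem:split}, the bound $n^3H\le\Lambda$, \eqref{eq:psi}, and the first inequality of \eqref{eq:round} give
\[
f_\ell(x)\le C\sum_{\ell'\in I(h_i)}f_{\ell'}(z_i).
\]
Changing variables by \eqref{eq:swap}, we get
\begin{align}
\Pr[z_i=z]&=\frac1{q_\ell}\sum_{(x,y):\,z_i=z}\mu(x)\mu(y)f_\ell(x)\notag\\
&\le\frac{C}{q_\ell}\,\mu(z)\sum_h\mu(h)\sum_{\ell'\in I(h)}f_{\ell'}(z)
=C\sum_{\ell'\in\mc L}\frac{p_{\ell'}\,q_{\ell'}}{q_\ell}\,\mu_{\ell'}(z).\label{eq:density}
\end{align}

It remains to bound $p_{\ell'}q_{\ell'}$. If $\ell'\in I(x)$, then for every $y$, the second inequality of \eqref{eq:round}, Lemma~\ref{lem:splice}, and the bound $2n^2\le\Lambda$ give
\[
f_{\ell'}(y)\le\psi\Big(2n^2\cdot2^{-k}\max_{j\le i}V^{h_j}(s)\Big)\le C\sum_{j\le i}f_\ell(h_j).
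\]
Now average this inequality with \emph{both} $x$ and $y$ drawn independently from $\mu$. By \eqref{eq:swap}, each $h_j$ then has law $\mu$. Hence
\[
p_{\ell'}q_{\ell'}=\E\big[\indic\{\ell'\in I(x)\}\,f_{\ell'}(y)\big]\le(n+1)\,C\,q_\ell .
\]
Substituting into \eqref{eq:density} proves the lemma.
\end{proof}

\paragraph{Step 4: A rapidly mixing chain.}
Call positive numbers $(\hat q_\ell)_{\ell\in\mc L}$ \emph{accurate} if $\hat q_\ell/q_\ell\in[1/4,4]$ for all $\ell$. Given accurate numbers, set
\[
F(x)=\sum_{\ell}\frac{f_\ell(x)}{\hat q_\ell},\qquad \nu(x)=\frac{\mu(x)F(x)}{\E_\mu[F]}.
\]
Then $\nu$ is a balanced mixture:
\begin{equation}\label{eq:mixture}
\nu=\sum_\ell c_\ell\,\mu_\ell,\qquad c_\ell=\frac{q_\ell/\hat q_\ell}{\sum_{\ell'}q_{\ell'}/\hat q_{\ell'}}\ge\frac1{16|\mc L|}.
\end{equation}

Let $D=\sum_s|\Omega_s|$. The chain stays at $x$ with probability $1/2$. Otherwise it picks one of the $D$ state--menu pairs uniformly, installs that menu to obtain $x'$, and accepts with probability $\min\{1,\nu(x')/\nu(x)\}$. This ratio is computed from $V^x$ and $V^{x'}$. Write $z\sim z'$ when two environments differ in exactly one state. For such a pair,
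\[
\nu(z)P(z,z')=\frac{\min\{\nu(z),\nu(z')\}}{2D},
\]
so the chain is reversible with respect to $\nu$.

\begin{lemma}\label{lem:mix}
With accurate numbers, the chain satisfies \eqref{eq:poincare} with $t_*=64\,n^2DK|\mc L|$.
\end{lemma}

\begin{proof}
Draw $\ell$ with probability $c_\ell$, then $x\sim\mu_\ell$, and independently $y\sim\mu$. Then $x$ has law $\nu$. Take the sequence of Lemma~\ref{lem:transport}. That lemma and \eqref{eq:mixture} give $\Pr[z_i=z]\le16K|\mc L|\,\nu(z)$ for every $i$. Applying this at both ends of a step,
\[
\Pr[z_i=z,\ z_{i+1}=z']\le16K|\mc L|\min\{\nu(z),\nu(z')\}.
\]
Since $y$ is independent of $x$, we have $\mathrm{Var}_\nu(\chi)\le\E[(\chi(x)-\chi(y))^2]$. By Cauchy--Schwarz,
\begin{align*}
\mathrm{Var}_\nu(\chi)&\le n\sum_{i<n}\E\big[(\chi(z_i)-\chi(z_{i+1}))^2\big]\\
&\le16n^2K|\mc L|\sum_{(z,z'):\,z\sim z'}\min\{\nu(z),\nu(z')\}\,(\chi(z)-\chi(z'))^2 .
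\end{align*}
The last expression is the right side of \eqref{eq:poincare}.
\end{proof}

\paragraph{Step 5: Learning the weights.}
If $\varphi(1)=0$, return $0$. Otherwise rescale so that $\varphi(1)=1$, and set $\varphi(u)=1$ for $u>1$. Iterating \eqref{eq:growth} shows that $\varphi(\beta)>0$.

Next we find a lower bound $Z_0$ on $Z$. If $\varphi(0)>0$, take $Z_0=\varphi(0)$. Otherwise, test whether $g$ is reachable from $s_0$ in the graph of all positive row entries. If it is not, return $0$. If it is, a simple path to $g$ is realized by some environment, and we take $Z_0=\mu_{\min}\varphi(\beta)$, where $\mu_{\min}=\min_x\mu(x)$. Let $J$ be the least integer with $2^{-J}\le\eps Z_0/4$. Put $L=J+b$ and $C=\Lambda B$. All three are polynomially bounded.

Define
\[
\tilde\varphi(u)=\begin{cases}\varphi(u)&u\ge\beta,\\ \max\{\varphi(0),\ \varphi(\beta)u/\beta\}&u<\beta,\end{cases}
\qquad\quad \psi_j=\max\{\tilde\varphi,2^{-j}\}\quad(0\le j\le J).
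\]
The function $\tilde\varphi$ is non-decreasing and agrees with $\varphi$ at every possible value of $V^x(s_0)$. It satisfies $\tilde\varphi(\Lambda u)\le C\tilde\varphi(u)$ for all $u\ge0$. For $u\ge\beta$ this follows from \eqref{eq:growth}, and for $\Lambda u<\beta$ it holds with constant $\Lambda$. For $u<\beta\le\Lambda u$, we have
\[
\tilde\varphi(\Lambda u)\le\varphi(\Lambda\beta)\le B\varphi(\beta)\le B\Lambda\,\tilde\varphi(u).
\]
Also, $\psi_j$ is constant on $[0,2^{-J}\beta]$. So every $\psi_j$ satisfies \eqref{eq:psi}. Write $q^{(j)}_\ell$ for the corresponding means. Since $\psi_0\equiv1$ and $\psi_j/2\le\psi_{j+1}\le\psi_j$,
\begin{equation}\label{eq:anneal}
q^{(0)}_\ell=1,\qquad \tfrac12q^{(j)}_\ell\le q^{(j+1)}_\ell\le q^{(j)}_\ell,\qquad Z\le q^{(J)}_{(s_0,0)}\le(1+\eps/4)Z.
\end{equation}

The algorithm starts with $\hat q_\ell=1$. For $j=0,\dots,J$, it does the following with $\psi=\psi_j$.
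\begin{enumerate}
\item Draw $x_1,\dots,x_Q$ from independent runs of the chain, where $Q=\Theta(|\mc L|\eps^{-2}\log(|\mc L|J/\delta))$.
\item For every label, compute
\[
\tilde q_\ell=\frac{\sum_t f_\ell(x_t)/F(x_t)}{\sum_t1/F(x_t)}.
\]
\item If $j<J$, replace $\hat q_\ell$ by a power of two within a factor $\sqrt2$ of $\tilde q_\ell$. If $j=J$, return $\tilde q_{(s_0,0)}$.
\end{enumerate}

Suppose that $\hat q$ is accurate at stage $j$, and for now that the samples have law exactly $\nu$. The variable $Y_\ell=f_\ell/(\hat q_\ell F)$ lies in $[0,1]$, and its mean under $\nu$ is $c_\ell\ge1/(16|\mc L|)$. By the multiplicative Chernoff bound, all empirical means $\bar Y_\ell$ are within a factor $1\pm\eps/10$ of $c_\ell$, except with probability $\delta/(4(J+1))$. Let $o=(g,0)$, so that $f_o\equiv1$. Then
\[
\tilde q_\ell=\frac{\hat q_\ell\,\bar Y_\ell}{\hat q_o\,\bar Y_o}\qquad\text{and}\qquad q^{(j)}_\ell=\frac{\hat q_\ell\,c_\ell}{\hat q_o\,c_o},
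\]
so $\tilde q_\ell$ is within a factor $1\pm\eps/4$ of $q^{(j)}_\ell$. The rounded number is within a factor $2$ of $q^{(j)}_\ell$, and by \eqref{eq:anneal} it is accurate for stage $j+1$. By induction and \eqref{eq:anneal}, the output is within a factor $1\pm\eps$ of $Z$, except with probability $\delta/4$.

To sample, keep the numbers of stage $J$. Draw $x\sim\nu$ and accept it with probability
\[
\frac{\varphi(V^x(s_0))}{\hat q_{(s_0,0)}F(x)}\le Y_{(s_0,0)}(x)\le1.
\]
An accepted sample has the required law. The acceptance probability is $c_{(s_0,0)}Z/q^{(J)}_{(s_0,0)}\ge1/(32|\mc L|)$. So $O(|\mc L|\log(4/\delta))$ attempts suffice, except with probability $\delta/4$.

Finally, we account for the chain. Every $f_\ell$ takes values in $[2^{-J},1]$, so $\min_x\nu(x)\ge2^{-J}\mu_{\min}$. By Lemma~\ref{lem:mix}, runs of polynomial length can be coupled with exact samples so that, while the numbers are accurate, all of them agree except with total probability $\delta/4$. Simulating the rational coin flips with fair bits costs at most another $\delta/4$. Each $\tilde q_\ell$ is a weighted average of values of $f_\ell$, so each $\hat q_\ell$ is a power of two in $[2^{-J},1]$, and all numbers have polynomial length. The subroutine for $\varphi$ is called only at $0$, $\beta$, $1$, and points $2^{-k}V^x(v)$ with $k\le b$. This proves the theorem. \qed

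\subsection*{Proof of Proposition~\ref{prop:apps}}

Round $u^p$ down to $O(\log(2/\eps))$ significant bits. The result is a rational-valued score within a factor $1-\eps/4$ of $u^p$, and it satisfies \eqref{eq:growth} with $B=\lceil2\Lambda^p\rceil$. Part (i) now follows from Theorem~\ref{thm:main}, the encoding after Definition~\ref{def:random}, and the MDP $M''$ of Proposition~\ref{prop:basic}.

For (ii) and (iii), we first allow continuous randomness. A \emph{coin state} has a single row, which moves to one successor with probability $X$ and to another with probability $1-X$. Here $X$ is Beta distributed and is drawn once, as part of the environment. By stick-breaking, a Dirichlet$(\alpha_1,\dots,\alpha_k)$ choice is realized by a chain of $k-1$ independent coin states. The $j$-th has law Beta$(\alpha_j,\alpha_{j+1}+\dots+\alpha_k)$.

For (ii), such a chain leads from $s$ to new states $(s,a)$, each carrying the row of action $a$. For (iii), the state $s$ has one menu with a row for each action $a$. That row moves to $g$ with probability $(1-\gamma)R(s,a)$, and to the chain for $T(\cdot\mid s,a)$ with probability $\gamma$. To evaluate a given policy, replace these rows by the policy's average of them. In each case, the value $V$ at $s_0$ is the normalized value we want, and the number of states $n$ and the horizon $H'$ are polynomially bounded.

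If $g$ is unreachable, the moment is $0$. Otherwise, let $A$ be the sum of all Beta parameters. A Beta$(\alpha,\alpha')$ density with positive integer parameters is at most $\alpha+\alpha'$. So for every $\xi$, the probability that some coin is within $\xi$ of $\{0,1\}$ is at most $2A\xi$. Taking $\xi=1/(4A)$ and following a simple path gives a computable bound $\E[V^p]\ge2^{-\poly}$. We can therefore fix $\xi<1/2$ of polynomial bit length with $2A\xi\le(\eps/4)\E[V^p]$.

For a parameter $\eta$, partition $[0,1]$ into $[0,\xi]$, $[1-\xi,1]$, and $O(\eta^{-1}\log(1/\xi))$ intervals $[l,r]$ with $r-l\le\eta\min\{l,1-r\}$. When $X$ falls in an interval $[l,r]$ of the partition, use the row $(l,1-r)$ in place of $(X,1-X)$. Beta densities are polynomials, so the interval probabilities are rational and computable in polynomial time. We obtain a random MDP as in Definition~\ref{def:random}. Entries only decrease, so its horizon is at most $H'$ and its value satisfies $V'\le V$.

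Suppose that no coin is within $\xi$ of $\{0,1\}$. Then each entry keeps a $1-\eta$ share of its mass, so a successful episode of length $t$ keeps at least a $1-\eta t$ share of its probability. Under an optimal stationary policy of the unrounded environment, with visit counts $G$ and values $V(\cdot)$,
\[
\E[t\cdot\indic\{\text{success}\}]=\sum_{v\in\mc S}G(v)V(v)\le H'\sum_{v\in\mc S}\Pr[\text{visit }v]\,V(v)\le nH'\,V.
\]
Hence $V'\ge(1-\eta nH')V$. Choose an inverse polynomial $\eta$ with $(1-\eta nH')^p\ge1-\eps/4$. Then $(1-\eps/2)\E[V^p]\le\E[V'^p]\le\E[V^p]$, and Theorem~\ref{thm:main} with accuracy $\eps/4$ finishes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:dichotomy}}

Tame scores are covered by Theorem~\ref{thm:main}. For the converse, we use the following construction. Every clause has three slots, with repeated literals allowed, and every variable occurs in some clause.

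\begin{lemma}\label{lem:gadget}
Given $\Phi$, integers $w\ge1$ and $N\ge2$, and a rational $\theta\in(0,1]$, one can build an MDP with $H=20wm^2N$ in time polynomial in $m$, $w$, $\log N$, and the length of $\theta$. A fraction $\rho$ of its policies have $\Vn^\pi=\theta$, and the rest have $\Vn^\pi\le\theta/N$. With $\rho_0=2^{-(3w+5)m}$,
\[
\unsat(\Phi)=0\ \Longrightarrow\ \rho\ge\rho_0,\qquad\quad
w\cdot\unsat(\Phi)\ge9m\ \Longrightarrow\ \rho\le\rho_0/16 .
\]
\end{lemma}

\begin{proof}
Let $\deg(X)$ be the number of slots that contain the variable $X$ or its negation. These degrees sum to $3m$. The MDP has a start state, an absorbing trap, and a \emph{choice state} for each variable and each clause. Each of the two literals of $X$ has a \emph{corridor} of $w\deg(X)$ states. There are six actions.
\begin{itemize}
\item At $s_0$, every action leads to a uniformly random choice state.
\item At a variable, three actions enter the corridor of each of its two literals.
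\item At a clause, two actions enter the corridor of the literal in each of its three slots.
\item In a corridor, three actions advance and three fall into the trap. Advancing from the last state returns to $s_0$.
\end{itemize}
The reward is $0$ in the trap and $\theta$ elsewhere, and $\gamma=1-1/H$.

Call a policy \emph{safe} if it cannot reach the trap, and let $\rho$ be the fraction of safe policies. A safe policy has $\Vn^\pi=\theta$. There are at most $4m$ choice states, so under any other policy each round from $s_0$ ends in the trap with probability at least $1/(4m)$. A round takes at most $2+3wm\le5wm$ steps. The expected time outside the trap is thus at most $20wm^2$, which gives $\Vn^\pi\le\theta/N$.

Condition on the actions at the choice states. Those at the variables define an assignment. Call a variable \emph{doubled} if both of its corridors are selected. The policy is safe exactly when it advances throughout every selected corridor, which has conditional probability
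\[
2^{-w\left(3m+\sum_{X\text{ doubled}}\deg(X)\right)}.
\]
A violated clause selects a false literal, so it contains a doubled variable. The sum in the exponent is therefore at least $\unsat(\Phi)$. If $w\cdot\unsat(\Phi)\ge9m$, this gives $\rho\le2^{-4m}\rho_0\le\rho_0/16$.

If $\Phi$ is satisfiable, then with probability at least $2^{-3m}3^{-m}\ge2^{-5m}$, the variables select a satisfying assignment and every clause selects a true literal. No variable is then doubled, so $\rho\ge\rho_0$.
\end{proof}

In this MDP, $\rho\,\varphi(\theta)\le\CPD_\varphi\le\rho\,\varphi(\theta)+\varphi(\theta/N)$. Suppose that
\begin{equation}\label{eq:jump}
\varphi(\theta)>0\qquad\text{and}\qquad\varphi(\theta/N)\le\rho_0\,\varphi(\theta)/16 .
\end{equation}
Then $\CPD_\varphi\ge\rho_0\varphi(\theta)$ in the first case of the lemma, and $\CPD_\varphi\le\rho_0\varphi(\theta)/8$ in the second. A factor-two approximation separates them.

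Take $w=\lceil9/\eta_0\rceil$, so that the two cases of the lemma cover the two cases of Gap-ETH. Put $c_0=3w+9$, so that $16/\rho_0\le2^{c_0m}$.

Now let $\varphi$ be a score that is not tame. Call $(N,\theta)$ a \emph{$c$-witness} if $N\ge2$, $\theta\in[2^{-N},1]$, and $\varphi(\theta)>N^c\varphi(\theta/N)$. We claim that for every $c$ there are $c$-witnesses with arbitrarily large $N$. Note that $\varphi(1)>0$, since the zero score is tame. If $\varphi$ vanishes at a positive point, then $(N,1)$ is a witness for all large $N$. Otherwise, for each fixed $N$, the ratio $\varphi(\theta)/\varphi(\theta/N)$ is at most $\varphi(1)/\varphi(2^{-N}/N)<\infty$. If only finitely many $N$ had $c$-witnesses, a larger constant would then make $\varphi$ tame. This proves the claim.

Suppose that $\CPD_\varphi$ has a factor-two approximation in randomized time $\poly(|M|,H)$. Fix an integer $c$. Given a formula with $m$ clauses, put $N_m=2^{\lceil c_0(m+1)/c\rceil+1}$ and search $\theta\in\{1,2^{-1},\dots,2^{-N_m}\}$ for a value with
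\[
\varphi(\theta)>2^{c_0m}\varphi(\theta/N_m).
\]
If there is none, answer arbitrarily. If there is one, then \eqref{eq:jump} holds with $N=N_m$, and we decide the gap problem by building the MDP and running the approximation. The total time is $O((mN_m)^d)$ for a constant $d$ that does not depend on $c$. For $c>2dc_0/\delta_0$, this is $O(2^{\delta_0m})$.

The search succeeds for infinitely many $m$. To see this, take a $c$-witness $(N,\theta)$ and let $m=\lfloor c\log_2(N)/c_0\rfloor$. Then $2^{c_0m}\le N^c$ and $N_m\ge2N$. The power of two $\theta'\in[\theta,2\theta)$ is among the values searched, and $\theta'/N_m\le\theta/N$. Hence
\[
\varphi(\theta')\ge\varphi(\theta)>N^c\varphi(\theta/N)\ge2^{c_0m}\varphi(\theta'/N_m).
\]
Since $N$ can be arbitrarily large, so can $m$. This contradicts Gap-ETH. \qed

\subsection*{Proof of Proposition~\ref{prop:limits}}

For (i), keep $w$ and $c_0$ from the previous proof. For $\varphi(u)=u^p$, condition \eqref{eq:jump} holds with $\theta=1$ and $N=2^{\lceil c_0m/p\rceil}$. For fixed $p$, time $H^{\alpha p}\poly(|M|)$ is then $2^{\alpha c_0m}\poly(m)$. This contradicts Gap-ETH for $\alpha=\delta_0/(2c_0)$.

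For (ii) and (iii), take $w=9m$, so that Lemma~\ref{lem:gadget} separates satisfiable formulas from all others. For $\varphi=\id$, condition \eqref{eq:jump} holds with $\theta=1$ and $N=16/\rho_0$, which has polynomially many bits. This proves (ii). For $\varphi(u)=\indic\{u>\tau\}$, it holds with $\theta=1$ and any constant integer $N>1/\tau$.

For the negative moment, take $N=2$ and $\theta=\rho_0/32$, and change the reward in the trap to $1$. Safe policies have $\Vn^\pi=\theta$, and all others have $\Vn^\pi\ge1/2$. So $\E_\pi[1/\Vn^\pi]$ lies between $\rho/\theta$ and $\rho/\theta+2$. It is at least $32$ if $\Phi$ is satisfiable, and at most $4$ otherwise. \qed

\subsection*{Proof of Proposition~\ref{prop:threshold}}

Let $\varphi(u)=\min\{1,u/\tau\}^{p+1}$, which satisfies \eqref{eq:growth} with $B=\Lambda^{p+1}$. Split the values in $(0,\tau]$ into the ranges $(\tau/2^j,\tau/2^{j-1}]$. Then
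\[
\GPD_\tau\le\CPD_\varphi\le\GPD_\tau+\sum_{j\ge1}2^{-(p+1)(j-1)}\GPD_{\tau/2^j}\le\big(1+\kappa\,2^{p+1}\big)\GPD_\tau .
\]
The algorithm of Theorem~\ref{thm:main} detects whether $\CPD_\varphi=0$, in which case $\GPD_\tau=0$. Otherwise, a policy drawn in proportion to $\varphi(\Vn^\pi)$ is good with probability
\[
\frac{\GPD_\tau}{\CPD_\varphi}\ge\frac1{1+\kappa\,2^{p+1}}.
\]
Conditioned on being good, it is uniform, since $\varphi=1$ above $\tau$. Rejection therefore gives the sampler. By the Chernoff bound, $O(\kappa\,2^p\eps^{-2}\log(2/\delta))$ draws estimate the displayed probability within a factor $1\pm\eps/3$. Multiplying by an estimate of $\CPD_\varphi$ of the same accuracy gives $\GPD_\tau$. Theorem~\ref{thm:main} supplies the draws and the estimate, with its error parameter set to $\delta$ divided by twice the number of calls. \qed

\end{document}
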